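\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Lipschitz Hessians Restore Nesterov's Rate\\ for Momentum Methods in the Maximum and Spectral Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated methods in a non-Euclidean norm rely on a strongly convex distance-generating function. The maximum and spectral norms admit no useful one, and in high dimension the $O(1/k)$ rate of the conditional gradient algorithm is known to be nearly optimal on their balls. We show that this barrier disappears when the Hessian is Lipschitz, even though no Hessian is evaluated. Let $f$ be convex on a convex subset of a ball of known radius $R$, with a Hessian that has norm at most $L$ and a concave modulus of continuity $\omega\le L$. We give an explicit momentum method whose error after $k$ gradients is $O(LR^2/k^2+\omega(R/k)R^2/k)$. The constant is absolute in $\ell_p$ for $2\le p\le\infty$, depends only on $p$ in the Schatten norms with $2\le p<\infty$, and is the square of a logarithm of the dimension in the spectral norm. On the high-dimensional cube we prove a matching lower bound for deterministic methods, for every such $\omega$. A nonconstructive variant attains the same bound with a constant depending only on the UMD constant of the space, and up to polylogarithmic factors in every symmetric or unitarily invariant norm. The analysis replaces strong convexity of the Lyapunov function by a bound on a tensor-valued quadratic variation.
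\end{abstract}

\section{Introduction}

Momentum owes its standing in convex optimization to one estimate. If the gradient of a convex function is $L$-Lipschitz and a minimizer lies within Euclidean distance $R$, then $k$ gradients suffice for an error of $O(LR^2/k^2)$~\cite{Nesterov83}. The estimate extends to other norms once we have a distance-generating function $h$ that is strongly convex in that norm~\cite{Nesterov05}. The Lyapunov analysis of Wilson, Recht and Jordan~\cite{WRJ}, which builds on the dynamics of~\cite{WWJ}, shows exactly where this assumption enters. In continuous time, strict convexity of $h$ is enough. Strong convexity is spent only on the discretization error.

For several of the most frequently used norms, no suitable $h$ exists. A function that is $1$-strongly convex in $\ell_\infty$ must vary by order $d$ on the unit cube of $\R^d$~\cite{AGJ}, so the accelerated bound carries a factor of the dimension. Guzm\'an and Nemirovski~\cite{GN} showed that this is not a defect of the analysis. On a high-dimensional $\ell_p$ ball with $p\ge2$, the best possible rate for functions with Lipschitz gradient is $k^{-1-2/p}$, up to a logarithm. In particular, nothing does substantially better than the conditional gradient algorithm on the cube or on the spectral-norm ball.

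Several ways around this barrier have been found. Sherman~\cite{Sherman} accelerates $\ell_\infty$ regression by using the entries of the data matrix. Bai and Bullins~\cite{BB} reduce the power of the dimension for general objectives. Methods that evaluate Hessians attain $O(1/k^2)$ in every norm when the Hessian is Lipschitz~\cite{DN}, and their optimal rates in $\ell_p$ are known~\cite{CGM}. Closest to our work are the combinations of momentum with adaptive preconditioning in the style of AdaGrad~\cite{DHS}; see~\cite{JRGS,ENV,Kovalev,XWWL}. They achieve acceleration in terms of the trace of one structured matrix that dominates the Hessian \emph{everywhere} on the feasible set. On the cube this trace can be of order $dL$, even for very regular functions (see Section~\ref{sec:lp}). A separate line of work obtains faster rates when the feasible set is much smaller than the ball of the smoothness norm~\cite{MBGM}. To our knowledge, no gradient method was known to improve on $1/k$ on the cube, independently of the dimension, when only the $\ell_\infty$ norms of the derivatives are bounded.

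In this paper we show that the barrier is caused entirely by rapid variation of the Hessian. If the Hessian has norm at most $L$ and a concave modulus of continuity $\omega\le L$, an explicit momentum method, which uses only gradients and the radius $R$ of a ball containing the feasible set, satisfies
\begin{equation}\label{eq:rate}
f(x_k)-f(x^\ast)\le C\left(\frac{LR^2}{k^2}+\frac{\omega(R/k)R^2}{k}\right).
\end{equation}
For an $H$-Lipschitz Hessian this is at most $C(L+HR)R^2/k^2$. The constant $C$ is absolute in $\ell_p$ for $2\le p\le\infty$ (Theorem~\ref{thm:lp}). It is $O(p^3)$ in the Schatten $p$-norm for $2\le p<\infty$, and $O(\log^2(2d))$ in the spectral norm (Theorem~\ref{thm:matrix}). On the high-dimensional cube, \eqref{eq:rate} is the minimax error of deterministic gradient methods up to absolute constants (Theorem~\ref{thm:lower}). Thus higher-order smoothness improves the worst-case rate of \emph{first-order} convex minimization. This cannot happen in the Euclidean setting, where quadratics are already the hardest instances~\cite{NY}. A nonconstructive argument extends~\eqref{eq:rate} to UMD spaces and, with polylogarithmic $C$, to all symmetric and unitarily invariant norms (Corollary~\ref{cor:umd}). Some condition on the norm is necessary (Proposition~\ref{prop:bad}).

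The proof joins two observations. Momentum averages its iterates, so the trajectory is short and the Hessian has small total variation along it. A discretization error driven by such Hessians does not require a bound on $\sum_j\|y_j\|^2$ for the steps $y_j$, which is what strong convexity provides. It requires only a bound on the tensor $\sum_j y_j\otimes y_j$, and Grothendieck's inequality supplies one that is free of the dimension.

\section{A Quadratic-Variation View of Momentum Methods}

\paragraph{Problem setting.}
We work in a finite-dimensional real normed space and consider
\[
\min_{x\in\X}f(x),\qquad \X\subseteq\{x:\|x\|\le R\},
\]
with $\X$ compact and convex. We write $x^\ast$ for a minimizer, $\sigma(s)=\max_{x\in\X}\langle s,x\rangle$ for the support function, and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. A symmetric bilinear form $B$ has norm $\|B\|=\max_{\|x\|\le1}|B(x,x)|$. By polarization, $|B(x,y)|\le2\|B\|\|x\|\|y\|$, and the factor $2$ can be dropped when $B\succeq0$.

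\begin{definition}
Let $\omega:[0,\infty)\to[0,L]$ be concave and nondecreasing. The class $\F(L,\omega)$ consists of the functions that are twice continuously differentiable near $\X$ and satisfy, for all $x,y\in\X$,
\[
\nabla^2f(x)\succeq0,\qquad\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|).
\]
\end{definition}

When $\omega\equiv L$, the third condition follows from the first two. An $H$-Lipschitz Hessian corresponds to $\omega(r)=\min\{L,Hr\}$. Concavity gives $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. We abbreviate
\[
\Lambda_k=L+k\,\omega(R/k),
\]
so that the right-hand side of~\eqref{eq:rate} is $CR^2\Lambda_k/k^2$.

For vectors, $\|\cdot\|_p$ is the $\ell_p$ norm. For real $d_1\times d_2$ matrices it is the Schatten norm, that is, the $\ell_p$ norm of the singular values, and we put $d=\min\{d_1,d_2\}$. The exponent conjugate to $p$ is $q$. The letters $C_0,c_0$ denote absolute constants that may change from line to line.

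\subsection{Lyapunov function for the dynamics}
Let $A_t$ be positive and increasing, and let $\Psi$ be a smooth convex function on the dual space whose gradients lie in $\X$. The momentum dynamics of~\cite{WWJ,WRJ} can be written
\begin{equation}\label{eq:ode}
\frac{d}{dt}(A_tX_t)=\dot A_tZ_t,\qquad\dot S_t=-\dot A_t\nabla f(X_t),\qquad Z_t=\nabla\Psi(S_t).
\end{equation}
Along their solutions, the function
\begin{equation}\label{eq:lyap}
\mathcal E_t=A_t\big(f(X_t)-f(x^\ast)\big)+\Psi(S_t)-\langle S_t,x^\ast\rangle
\end{equation}
has derivative $-\dot A_tD_f(x^\ast,X_t)\le0$. For $\Psi=h^\ast$ it is the Lyapunov function of~\cite{WRJ}, up to an additive constant.

We will use one further feature of~\eqref{eq:ode}. Whatever $\Psi$ is, and however erratically $Z_t$ moves, we have $\|\dot X_t\|\le2R\dot A_t/A_t$. For polynomial $A_t$ the curve therefore has length $O(R)$ on each time interval $[T,2T]$.

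\subsection{Tensor quadratic variation}
\begin{definition}
The \emph{tensor quadratic variation} of a sequence $y=(y_1,\dots,y_k)$ is
\[
Q(y)=\max_{1\le m\le k}\ \max_{\|B\|\le1}\ \sum_{j=m}^kB(y_j,y_j),
\]
where $B$ ranges over all symmetric bilinear forms.
\end{definition}

This quantity pairs with total variation. For symmetric forms $G_1,\dots,G_k$ and $G_0=0$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{j=1}^kG_j(y_j,y_j)=\sum_{m=1}^k\sum_{j=m}^k(G_m-G_{m-1})(y_j,y_j)\le Q(y)\sum_{m=1}^k\|G_m-G_{m-1}\|.
\end{equation}
With independent random signs $\epsilon_j$, we have in every norm
\begin{equation}\label{eq:Qbasic}
Q(y)\le\sum_j\|y_j\|^2\qquad\text{and}\qquad Q(y)\le\EE\Big\|\sum_j\epsilon_jy_j\Big\|^2.
\end{equation}
For the second bound, write $\sum_{j\ge m}B(y_j,y_j)=\EE B(Y,Y)$ with $Y=\sum_{j\ge m}\epsilon_jy_j$, and restore the missing terms by Jensen's inequality. The first bound can be very wasteful. For the coordinate vectors of $\ell_\infty^d$ it gives $d$, whereas $Q=1$.

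For our examples, $Q$ is controlled by a square function. Define
\[
[y]_p=\Big\|\Big(\sum_jy_j^2\Big)^{1/2}\Big\|_p\quad\text{and}\quad
[y]_p=\max\Big\{\Big\|\Big(\sum_jy_jy_j^\top\Big)^{1/2}\Big\|_p,\ \Big\|\Big(\sum_jy_j^\top y_j\Big)^{1/2}\Big\|_p\Big\}
\]
for vectors (with coordinatewise operations) and for matrices, respectively.

\begin{lemma}\label{lem:GT}
In $\ell_p$ with $2\le p\le\infty$, we have $Q(y)\le3.6\,[y]_p^2$. In the Schatten $p$-norm with $2\le p<\infty$, we have $Q(y)\le C_0p\,[y]_p^2$. In the spectral norm, we have $Q(y)\le C_0[y]_\infty^2$.
\end{lemma}

These are restatements of classical inequalities of Grothendieck, Lust-Piquard, Pisier and Haagerup. Appendix~\ref{app:GT} gives the precise statements and the deduction.

\section{Discretization Analysis}\label{sec:disc}

We discretize the first two equations of~\eqref{eq:ode} as in the quasi-monotone method~\cite{NS,WRJ}, with cubic weights:
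\[
A_j=\frac{j(j+1)(j+2)}3,\qquad\alpha_j=A_j-A_{j-1}=j(j+1),\qquad\tau_j=\frac{\alpha_j}{A_j}=\frac3{j+2}.
\]
Starting from any $x_0\in\X$ and $S_0=0$, and writing $g_j=\nabla f(x_j)$, we set
\begin{equation}\label{eq:scheme}
x_j=(1-\tau_j)x_{j-1}+\tau_jz_j,\qquad S_j=S_{j-1}-\alpha_jg_j.
\end{equation}
The point $z_j\in\X$ will be chosen from $g_0,\dots,g_{j-1}$, so $x_k$ costs $k$ gradients. Define
\[
e_j=\alpha_j(g_j-g_{j-1}),\qquad\Reg_k=\sum_{j=1}^k\alpha_j\langle g_j,z_j\rangle+\sigma(S_k)=\max_{u\in\X}\sum_{j=1}^k\alpha_j\langle g_j,z_j-u\rangle.
\]
It is known that acceleration results from bounding this regret in terms of the prediction errors $e_j$, and then canceling those errors against the Bregman divergences between consecutive iterates~\cite{Cutkosky,KLBC,JRGS}. The next proposition performs the cancellation in the metric of the local Hessian. It holds in every norm and for every choice of the $z_j$.

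\begin{proposition}\label{prop:key}
Let $f\in\F(L,\omega)$. For every $k\ge1$ and every sequence $y=(y_1,\dots,y_k)$, the iterates~\eqref{eq:scheme} satisfy
\begin{equation}\label{eq:key}
A_k\big(f(x_k)-f(x^\ast)\big)\le\Reg_k-\sum_{j=1}^k\langle e_j,y_j\rangle+9k\Lambda_k\big(Q(y)+4R^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $\delta_j=x_j-x_{j-1}$, so that $\|\delta_j\|\le6R/(j+2)$. Since $\alpha_j(z_j-x_j)=A_{j-1}\delta_j$,
\[
A_jf(x_j)-A_{j-1}f(x_{j-1})=\alpha_j\big(f(x_j)+\langle g_j,z_j-x_j\rangle\big)-A_{j-1}D_f(x_{j-1},x_j).
\]
We sum over $j$ and use $f(x_j)\le f(x^\ast)+\langle g_j,x_j-x^\ast\rangle$ to get
\begin{equation}\label{eq:sum}
A_k\big(f(x_k)-f(x^\ast)\big)\le\Reg_k-\sum_{j=1}^kA_{j-1}D_f(x_{j-1},x_j).
\end{equation}

Let $B_j=\int_0^1\nabla^2f(x_{j-1}+r\delta_j)\,dr$. Then $B_j\succeq0$, $\|B_j\|\le L$ and $\langle e_j,\cdot\rangle=\alpha_jB_j(\delta_j,\cdot)$. Taylor's formula gives
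\[
D_f(x_{j-1},x_j)=\int_0^1r\,\nabla^2f(x_{j-1}+r\delta_j)(\delta_j,\delta_j)\,dr\ge\tfrac12B_j(\delta_j,\delta_j)-\tfrac12\omega(\|\delta_j\|)\|\delta_j\|^2.
\]
For $j\le k$ we have $\omega(\|\delta_j\|)\le\frac{6k}{j+2}\omega(R/k)$. Hence
\[
A_{j-1}\,\omega(\|\delta_j\|)\|\delta_j\|^2\le72R^2k\,\omega(R/k),\qquad\alpha_jB_j(\delta_j,\delta_j)\le36LR^2,
\]
and therefore
\begin{equation}\label{eq:diss}
A_{j-1}D_f(x_{j-1},x_j)\ge\tfrac12A_jB_j(\delta_j,\delta_j)-36R^2\Lambda_k.
\end{equation}
Since $B_j\succeq0$ and $\alpha_j^2/A_j\le3j$, we also have
\begin{equation}\label{eq:young}
\langle e_j,y_j\rangle\le\tfrac12A_jB_j(\delta_j,\delta_j)+\tfrac32\,jB_j(y_j,y_j).
\end{equation}

It remains to bound the variation of $G_j=jB_j$. For $j\ge2$, the points $x_{j-1}+r\delta_j$ and $x_{j-2}+r\delta_{j-1}$ differ by $r\delta_j+(1-r)\delta_{j-1}$, which has norm at most $6R/(j+1)$. Thus
\[
\|G_j-G_{j-1}\|\le L+(j-1)\,\omega\Big(\frac{6R}{j+1}\Big)\le6\Lambda_k,
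\]
and $\|G_1\|\le L$. By~\eqref{eq:abel}, $\sum_jjB_j(y_j,y_j)\le6k\Lambda_kQ(y)$. Combining this with~\eqref{eq:sum}, \eqref{eq:diss} and~\eqref{eq:young} proves~\eqref{eq:key}.
\end{proof}

The sequence $y$ is not part of the algorithm, and it may be chosen after the run. Call it a \emph{witness} if $\Reg_k\le\sum_j\langle e_j,y_j\rangle$. As $A_k\ge k^3/3$, any witness certifies
\begin{equation}\label{eq:witness}
f(x_k)-f(x^\ast)\le27\big(Q(y)+4R^2\big)\frac{\Lambda_k}{k^2}.
\end{equation}
We now choose the $z_j$ so that a witness with small $Q(y)$ always exists.

\subsection{A method for the $\ell_p$ norms}\label{sec:lp}

Let $2\le p\le\infty$. We replace the fixed function $\Psi$ in~\eqref{eq:ode} by a smoothing of $\sigma$ that widens in the directions where prediction errors have occurred. For a matrix $w$ and $U\succeq0$, define
\[
T(U)=\tr U^{q/2},\qquad\phi(w,U)=T(ww^\top+U)^{1/q}=\big\|[\,w\ \ U^{1/2}\,]\big\|_q.
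\]
The function $\phi$ is convex in $w$, nondecreasing in $U$, and at least $\|w\|_q$. Smoothed support functions are a standard source of online algorithms~\cite{ALST}, and this smoothing with $q=1$ is used for matrices in~\cite{JMMM}.

\begin{lemma}\label{lem:smooth}
Let $1\le q\le2$ and $U'=U+aa^\top$. For every $w$,
\[
\phi(w+a,U')+\phi(w-a,U')-2\phi(w,U)\le4\big(T(U')^{1/q}-T(U)^{1/q}\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:smooth}. In this subsection we identify vectors with diagonal matrices, and we set
\[
U_j=\sum_{m\le j}e_m^2,\qquad N_j=T(U_j)^{1/q},\qquad\Psi_j(s)=\inf_w\big\{\sigma(s-w)+R\,\phi(w,U_j)\big\}.
\]
The method is~\eqref{eq:scheme} together with
\begin{equation}\label{eq:z}
z_j\in\partial\Psi_{j-1}(s_j),\qquad s_j=S_{j-1}-\alpha_jg_{j-1}.
\end{equation}
Because $\sigma\le R\|\cdot\|_q$, the convex function $\Psi_j$ satisfies $\sigma\le\Psi_j\le\sigma+RN_j$. Its subgradients therefore exist and lie in $\X$. When $\X=[-R,R]^d$, we have $\Psi_j=R\,\phi(\cdot,U_j)$, and the update is the coordinatewise formula
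\[
z_j=R\,\frac{s_j}{\sqrt{s_j^2+U_{j-1}}}\qquad(0/0=0).
\]

\begin{proposition}\label{prop:regret}
The update~\eqref{eq:z} guarantees $\Reg_k\le4RN_k$.
\end{proposition}

\begin{proof}
Take a nearly optimal $w$ for $\Psi_{j-1}(s_j)$ and use $w\pm e_j$ at the points $s_j\pm e_j$. Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:second}
\Psi_j(s_j+e_j)+\Psi_j(s_j-e_j)-2\Psi_{j-1}(s_j)\le4R(N_j-N_{j-1}).
\end{equation}
Since $\Psi_j\ge\Psi_{j-1}$ and $z_j$ is a subgradient,
\[
\Psi_j(s_j+e_j)\ge\Psi_{j-1}(s_j)+\langle e_j,z_j\rangle,\qquad
\Psi_{j-1}(s_j)\le\Psi_{j-1}(S_{j-1})-\alpha_j\langle g_{j-1},z_j\rangle.
\]
As $s_j-e_j=S_j$, these inequalities combine to give
\begin{equation}\label{eq:potential}
\Psi_j(S_j)-\Psi_{j-1}(S_{j-1})\le-\alpha_j\langle g_j,z_j\rangle+4R(N_j-N_{j-1}).
\end{equation}
Sum over $j$, and use $\Psi_0(0)=0$ and $\Psi_k\ge\sigma$.
\end{proof}

In Lyapunov terms, let $E_j$ be the function~\eqref{eq:lyap} with $\Psi_j$ in place of $\Psi$. Inequality~\eqref{eq:potential} shows that
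\[
E_j-E_{j-1}\le4R(N_j-N_{j-1})-A_{j-1}D_f(x_{j-1},x_j).
\]
A single step may increase $E_j$. Proposition~\ref{prop:key} controls the sum of the increases.

\begin{theorem}\label{thm:lp}
Let the norm be $\ell_p$ with $2\le p\le\infty$, in any dimension. For every $f\in\F(L,\omega)$ and every $k\ge1$, the method~\eqref{eq:scheme}, \eqref{eq:z} satisfies
\[
f(x_k)-f(x^\ast)\le1700\left(\frac{LR^2}{k^2}+\frac{\omega(R/k)R^2}{k}\right).
\]
The method does not use $L$, $\omega$ or the horizon $k$.
\end{theorem}

\begin{proof}
Let $y_j=4RN_k^{1-q}U_k^{q/2-1}e_j$, with the value zero in coordinates where $U_k$ vanishes. Then $\sum_j\langle e_j,y_j\rangle=4RN_k$, so $y$ is a witness. On the remaining coordinates,
\[
\Big(\sum_jy_j^2\Big)^{1/2}=4RN_k^{1-q}U_k^{(q-1)/2},
\]
and hence $[y]_p\le4R$. Lemma~\ref{lem:GT} gives $Q(y)\le58R^2$, and~\eqref{eq:witness} gives the result.
\end{proof}

\paragraph{Comparison with global preconditioning.}
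Theorem~\ref{thm:lp} does not follow from bounds that involve a globally dominating diagonal matrix. On $[-1,1]^d$ with $d\ge2$, consider
\[
f(x)=(\log d)^{-2}\log\sum_id^{\,x_i}.
\]
Here $L\le1$ and $H\le2\log d$, so our bound is $O(\log d/k^2)$. However, $\partial_i^2f\ge2/9$ at the $i$-th coordinate vector. Every diagonal matrix that dominates all the Hessians thus has trace at least $2d/9$. The difference is that a short trajectory meets only a few of these Hessians.

\subsection{A method for the Schatten and spectral norms}

For matrices, curvature can be aligned with the rows or with the columns. This is why the noncommutative inequalities in Lemma~\ref{lem:GT} involve two square functions. Following the row and column decomposition of~\cite{LPP}, we split each error as $e_j=a_j+b_j$, but we must do so online. Let $2\le p<\infty$ and $U_0=0$, $V_0=0$. We choose the split greedily:
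\begin{subequations}\label{eq:split}
\begin{align}
(a_j,b_j)&\in\arg\min_{a+b=e_j}\big\{T(U_{j-1}+aa^\top)+T(V_{j-1}+b^\top b)\big\},\\
U_j&=U_{j-1}+a_ja_j^\top,\qquad V_j=V_{j-1}+b_j^\top b_j.
\end{align}
\end{subequations}
This is a convex problem that requires no further access to $f$. We then use~\eqref{eq:scheme} and~\eqref{eq:z} with
\begin{equation}\label{eq:Psi2}
\Psi_j(s)=\inf_{w,v}\big\{\sigma(s-w-v)+R\,\phi(w,U_j)+R\,\phi(v^\top,V_j)\big\}.
\end{equation}
The analysis of the greedy split rests on the following estimate, proved in Appendix~\ref{app:square}. Powers of a singular matrix are taken on its range.

\begin{lemma}\label{lem:square}
Let $2\le p<\infty$, $U_j=\sum_{m\le j}a_ma_m^\top$ and $\eta_j=U_j^{q/2-1}a_j$. Then
\[
\Big\|\Big(\sum_{j=1}^k\eta_j\eta_j^\top\Big)^{1/2}\Big\|_p\le2p\,T(U_k)^{1/p}.
\]
\end{lemma}

\begin{theorem}\label{thm:matrix}
In the Schatten $p$-norm with $2\le p<\infty$, the method~\eqref{eq:scheme}, \eqref{eq:z}, \eqref{eq:split}, \eqref{eq:Psi2} satisfies~\eqref{eq:rate} with $C=C_0p^3$, for every $f\in\F(L,\omega)$ and every $k\ge1$. In the spectral norm, the same method, run with $p=2+\log d$ and radius $3R$, satisfies~\eqref{eq:rate} with $C=C_0\log^2(2d)$.
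\end{theorem}

\begin{proof}
Put $N_j=T(U_j)^{1/q}+T(V_j)^{1/q}$. Applying Lemma~\ref{lem:smooth} to $w\pm a_j$ and to $(v\pm b_j)^\top$ gives~\eqref{eq:second} again. The rest of the proof of Proposition~\ref{prop:regret} is unchanged. With $M=T(U_k)+T(V_k)$, we obtain $\Reg_k\le8RM^{1/q}$. If $M=0$ then $y=0$ is a witness, so we assume $M>0$.

Since $q>1$, the function $Z\mapsto\|Z\|_q^q$ is convex and differentiable, with gradient $q(ZZ^\top)^{q/2-1}Z$. The optimality condition for~\eqref{eq:split} is therefore
\[
U_j^{q/2-1}a_j=b_jV_j^{q/2-1}=:\eta_j.
\]
Convexity in $a$ and in $b$ gives
\[
T(U_j)-T(U_{j-1})\le q\langle a_j,\eta_j\rangle,\qquad T(V_j)-T(V_{j-1})\le q\langle b_j,\eta_j\rangle.
\]
Summing, $M\le2\sum_j\langle e_j,\eta_j\rangle$. Hence $y_j=16RM^{-1/p}\eta_j$ is a witness. Because $\eta_j$ has both representations, Lemma~\ref{lem:square} applies to $(\eta_j)$ and to $(\eta_j^\top)$. It gives $[y]_p\le32pR$. Lemma~\ref{lem:GT} and~\eqref{eq:witness} now prove the first claim.

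For the spectral norm, $\|x\|_p\le3\|x\|_\infty$ when $p=2+\log d$, so $\X$ lies in the Schatten ball of radius $3R$. The construction of the witness did not use any property of $f$. It yields $[y]_\infty\le[y]_p\le96pR$. We conclude by applying Lemma~\ref{lem:GT} and~\eqref{eq:witness} in the spectral norm.
\end{proof}

\section{Connection to Martingale Inequalities}

The existence of a strongly convex distance-generating function is governed by the scalar quadratic variation of martingales~\cite{SST}. The corresponding quantity for our analysis is
\[
\Gamma(\X)=\sup\EE\,Q(\Delta_1,\dots,\Delta_k).
\]
The supremum is over all $k$ and all $\X$-valued martingales $M_0,\dots,M_k$ on finite probability spaces, with increments $\Delta_j=M_j-M_{j-1}$.

\begin{theorem}\label{thm:general}
For every norm, every $\X$, and every $k$, $L$ and $\omega$, there is a deterministic rule for choosing $z_1,\dots,z_k$ in~\eqref{eq:scheme} such that, for all $f\in\F(L,\omega)$,
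\[
f(x_k)-f(x^\ast)\le27\big(\Gamma(\X)+4R^2\big)\left(\frac L{k^2}+\frac{\omega(R/k)}k\right).
\]
\end{theorem}

This is a statement about oracle complexity. The rule depends on $k$, $L$ and $\omega$, and we do not claim that it can be computed efficiently. The proof, in Appendix~\ref{app:general}, uses the sequential minimax argument of~\cite{AABR}. Against a random gradient sequence one can play the conditional mean of the eventual best point, and the increments of that martingale take the place of $y$ in~\eqref{eq:key}.

Recall that the \emph{UMD constant} of a normed space is the least $\beta$ such that
\[
\EE\Big\|\sum_j\epsilon_j\Delta_j\Big\|^2\le\beta^2\,\EE\Big\|\sum_j\Delta_j\Big\|^2
\]
for all martingale increments and all fixed signs. Its relevance to adaptive regret bounds was discovered by Foster, Rakhlin and Sridharan~\cite{FRS}. A norm on $\R^d$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

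\begin{corollary}\label{cor:umd}
The rule of Theorem~\ref{thm:general} satisfies~\eqref{eq:rate}:
\begin{enumerate}
\item[(i)] with $C=C_0(1+\Omega/R^2)$, if some $1$-strongly convex differentiable function varies by at most $\Omega$ on $\X$;
\item[(ii)] with $C=C_0\beta^2$, if the space has UMD constant $\beta$;
\item[(iii)] with $C=C_0\log^{c_0}(2d)$, for every symmetric norm on $\R^d$ and every unitarily invariant norm on matrices.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:umd}. Part (i) is the geometric hypothesis of the Bregman framework, under which no continuity of the Hessian is needed. Part (ii) covers, uniformly in the dimension, all subspaces of a fixed UMD space. Examples are the mixed-norm spaces $L_p(L_r)$ with $1<p,r<\infty$~\cite{HNVW}.

\section{Lower Bounds}

We consider deterministic methods that make $k$ queries, anywhere in the space, and then return a point $\hat x$. A \emph{first-order} oracle returns $f$ and $\nabla f$. A \emph{local} oracle may return anything determined by $f$ in an arbitrarily small neighborhood of the query, such as all its derivatives.

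\begin{theorem}\label{thm:lower}
Let $\X$ be the ball of radius $R$ in the $\ell_p$ or Schatten $p$-norm, and let $k\ge1$.
\begin{enumerate}
\item[(i)] Let $2\le p\le\infty$ and $d\ge(k+1)(k+2)$. For every deterministic first-order method there is a quadratic $f\in\F(L,0)$ with
\[
f(\hat x)-f(x^\ast)\ge\frac{LR^2}{32k^2}.
\]
\item[(ii)] Let $p=\infty$ and $d\ge k+1$. For every deterministic method with a local oracle there is an $f\in\F(L,\omega)$ with
\[
f(\hat x)-f(x^\ast)\ge2^{-14}\,\frac{\omega(R/k)R^2}{k}.
\]
\end{enumerate}
Consequently, on the cube of dimension $d\ge(k+1)(k+2)$, the minimax error of deterministic first-order methods over $\F(L,\omega)$ is $LR^2/k^2+\omega(R/k)R^2/k$ up to absolute constants.
\end{theorem}

Part (i) adapts the classical quadratic chain~\cite{NY}. For H\"older moduli, part (ii) was known up to logarithmic factors~\cite{GN,CGM}. We remove the logarithms by smoothing the maximum one argument at a time. The proofs are in Appendix~\ref{app:lower}.

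For a $\nu$-H\"older Hessian, the optimal rate on the cube is thus $k^{-1-\nu}$. It passes from the conditional gradient rate to Nesterov's rate as $\nu$ goes from $0$ to $1$. Moreover, whenever $\omega(R/k)\ge L/k$, access to higher derivatives improves on Theorem~\ref{thm:lp} by at most a constant factor.

Finally, no result of this kind holds in all norms, even with polylogarithmic dependence on the dimension.

\begin{proposition}\label{prop:bad}
For every $k\ge1$ there is a norm in dimension at most $C_0k^{12}$ with the following property. On its unit ball, every deterministic first-order method with $k$ queries has error at least $L/(128k)$ on some quadratic in $\F(L,0)$.
\end{proposition}

\section{Further Observations}

\paragraph{Linear convergence.}
Let $\X$ now be closed and convex, possibly unbounded, with solution set $\X^\ast$. Assume that the Hessian is $H$-Lipschitz, that $f(x)-f(x^\ast)\ge\frac\mu2\dist(x,\X^\ast)^2$ on $\X$ with $\mu\le L$, and that $\dist(x_0,\X^\ast)\le R$. Suppose these constants are known. In stage $m=0,1,\dots$, run the method on the intersection of $\X$ with the ball of radius $R_m=2^{-m}R$ around the current point, for $\lceil\sqrt{8C(L+HR_m)/\mu}\,\rceil$ steps. By~\eqref{eq:rate} the error falls to $\mu R_m^2/8$, so the distance to $\X^\ast$ falls to $R_{m+1}$. Distance $2^{-J}R$ is therefore reached after
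\[
O\Big(\sqrt C\,\big(J\sqrt{L/\mu}+\sqrt{HR/\mu}\,\big)\Big)
\]
gradients. The square root of the condition number is obtained from assumptions stated in the norm alone, without strong convexity relative to a known $h$.

\paragraph{Maximum-norm regression.}
Consider minimizing $\max_{i\le m}(Mx-b)_i$ over $[-1,1]^d$, where $m\ge2$ and the rows of $M$ have $\ell_1$ norm at most one. The softmax with temperature $\eta=\varepsilon/(2\log m)$ approximates this objective within $\varepsilon/2$. It has $L\le1/\eta$ and $H\le2/\eta^2$. For $\varepsilon\le1$, Theorem~\ref{thm:lp} reaches accuracy $\varepsilon$ with $O(\varepsilon^{-3/2}\log m)$ products by $M$ and $M^\top$, compared with $O(\varepsilon^{-2}\log m)$ for conditional gradient. Sherman's method~\cite{Sherman} is faster still, but it also uses the absolute values of the entries of $M$.

\section{Discussion}

We have shown that a strongly convex distance-generating function is not needed for Nesterov's rate once the Hessian is Lipschitz, in the norms treated above. On the cube we have determined the deterministic minimax rate for every concave modulus of continuity. The dynamics and the form of the Lyapunov function are those of the Bregman framework. What changes is that the potential is built along the trajectory, and the discretization error is bounded for the whole run at once.

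Several questions remain. For finite $p$ our bound is optimal for Lipschitz Hessians, but we have not determined the optimal rate for H\"older Hessians. There the known lower bound has exponent $1+\nu+(2+\nu)/p$~\cite{CGM}, which leaves room for Nesterov's rate at some $\nu<1$. We do not know whether the logarithms in the spectral case are necessary, or whether Corollary~\ref{cor:umd}(iii) has an efficient implementation. It would also be valuable to characterize the norms in which~\eqref{eq:rate} holds.

\appendix

\section{Square Functions and Smoothing}

\subsection{Proof of Lemma~\ref{lem:GT}}\label{app:GT}
Deleting terms of $y$ does not increase $[y]_p$. It therefore suffices to bound the full sum $\sum_jB(y_j,y_j)$ for $\|B\|\le1$.

Grothendieck's inequality~\cite{Pisier} states that, for a real matrix $G$ and vectors $\xi_i$ in the unit ball of a Hilbert space,
\[
\sum_{i,l}G_{il}\langle\xi_i,\xi_l\rangle\le K_G\max_{\epsilon,\epsilon'\in\{\pm1\}^d}\sum_{i,l}G_{il}\epsilon_i\epsilon'_l,\qquad K_G<1.8.
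\]
Let $r_i=(\sum_jy_{j,i}^2)^{1/2}$ and $\xi_i=(y_{j,i}/r_i)_j$, with $\xi_i=0$ if $r_i=0$. Take $G_{il}=B_{il}r_ir_l$. The left side is $\sum_jB(y_j,y_j)$. The right side is at most $2K_G\|r\|_p^2\le3.6\,[y]_p^2$.

The noncommutative Khintchine inequality~\cite{LPP,PisierOS} states that $\EE\|\sum_j\epsilon_jy_j\|_p^2\le C_0p\,[y]_p^2$ for $2\le p<\infty$. Together with~\eqref{eq:Qbasic}, it proves the Schatten case.

The noncommutative Grothendieck inequality~\cite{Haagerup,Pisier} states that a complex bilinear form $G$ on a $C^\ast$-algebra with $|G(a,b)|\le\|a\|\|b\|$ satisfies
\[
\Big|\sum_jG(y_j,y_j)\Big|\le\Big\|\sum_jy_j^\ast y_j\Big\|+\Big\|\sum_jy_jy_j^\ast\Big\|.
\]
Extend $B$ to real square matrices by restricting them to a $d_1\times d_2$ corner, and then to complex matrices by bilinearity. Passing to a corner, a real part or an imaginary part does not increase the spectral norm. The extension therefore has bilinear norm at most $8$, and $Q(y)\le16\,[y]_\infty^2$. \qed

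\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
The function $T$ is concave and nondecreasing on positive semidefinite matrices. Its gradient $\frac q2Z^{q/2-1}$ is operator nonincreasing on positive definite matrices, because $-1\le q/2-1\le0$~\cite{Bhatia}. Integrating the gradient and passing to the limit, we find
\[
T(Z+aa^\top)-T(Z)\le T(U')-T(U)=:\theta\qquad\text{for all }Z\succeq U.
\]
Let $Z=ww^\top+U$. The two matrices $(w\pm a)(w\pm a)^\top+U'$ have average $Z+2aa^\top$. Since $T^{1/q}$ is concave, two applications of the last inequality give
\[
\tfrac12\big(\phi(w+a,U')+\phi(w-a,U')\big)\le T(Z+2aa^\top)^{1/q}\le\big(T(Z)+2\theta\big)^{1/q}.
\]
Finally, $r\mapsto r^{1/q}$ is concave and $T(Z)\ge T(U)$, so
\[
\big(T(Z)+2\theta\big)^{1/q}-T(Z)^{1/q}\le2\Big(\big(T(U)+\theta\big)^{1/q}-T(U)^{1/q}\Big).
\]
As $T(Z)^{1/q}=\phi(w,U)$, this is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:square}}\label{app:square}
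Let $\Sigma=\sum_j\eta_j\eta_j^\top$. If $p=2$ then $\Sigma=U_k$ and the claim is immediate. Otherwise put $\gamma=1-q/2\in(0,1/2)$. The range of $a_j$ is contained in that of $U_j$, so
\[
\eta_j=\frac{\sin\pi\gamma}\pi\int_0^\infty\lambda^{-\gamma}(\lambda+U_j)^{-1}a_j\,d\lambda.
\]
For positive definite $X$ and $Y$ we have $Y^{-1}(Y-X)Y^{-1}\preceq X^{-1}-Y^{-1}$, since the difference equals $(X^{-1}-Y^{-1})X(X^{-1}-Y^{-1})$. Apply this with $X=\lambda+U_{j-1}$ and $Y=\lambda+U_j$, and sum over $j$. For a Euclidean unit vector $\xi$ and $m_\xi=\xi^\top U_k^{q/2}\xi$, we obtain
\[
\sum_j\big\|a_j^\top(\lambda+U_j)^{-1}\xi\big\|_2^2\le\frac1\lambda\,\xi^\top U_k(\lambda+U_k)^{-1}\xi\le\frac1\lambda\min\{1,\ m_\xi\lambda^{-q/2}\}.
\]
We use Minkowski's inequality and split the integral at $\lambda=m_\xi^{2/q}$:
\begin{align*}
(\xi^\top\Sigma\xi)^{1/2}&\le\frac{\sin\pi\gamma}\pi\int_0^\infty\lambda^{(q-3)/2}\min\{1,\ m_\xi^{1/2}\lambda^{-q/4}\}\,d\lambda\\
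&=\frac{\sin\pi\gamma}\pi\Big(\frac2{q-1}+\frac2\gamma\Big)m_\xi^{1/p}\le\Big(\frac{2(p-1)}\pi+2\Big)m_\xi^{1/p}\le2p\,m_\xi^{1/p}.
\end{align*}
Raising this to the power $p$ and summing over an orthonormal eigenbasis of $\Sigma$ gives $\tr\Sigma^{p/2}\le(2p)^pT(U_k)$. \qed

\section{Martingale Inequalities}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
Put $\lambda=9k\Lambda_k$ and fix the first gradient $g_0$. All later gradients lie in the bounded set $\mathcal G=\{g:\|g-g_0\|_\ast\le2LR\}$. For arbitrary $g_1,\dots,g_k\in\mathcal G$, define $S_k$ and $e_j$ as in Section~\ref{sec:disc}, and let
\begin{align*}
W_k(g_{1:k})&=\sigma(S_k)-\max_{\|y_1\|,\dots,\|y_k\|\le2R}\Big\{\sum_j\langle e_j,y_j\rangle-\lambda Q(y)\Big\},\\
W_{j-1}(g_{1:j-1})&=\sup_\pi\ \min_{z\in\X}\ \EE_{g\sim\pi}\big[\alpha_j\langle g,z\rangle+W_j(g_{1:j-1},g)\big].
\end{align*}
Here $\pi$ ranges over finitely supported distributions on $\mathcal G$. All these functions are bounded.

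We first show that $W_0\le\lambda\Gamma(\X)$. At each history choose a distribution $\pi$ that attains the supremum within $\varepsilon/k$. This defines a random sequence $g_1,\dots,g_k$ on a finite probability space. Let $u\in\X$ attain $\sigma(S_k)$, and let $M_j=\EE[u\mid g_{1:j}]$. This is an $\X$-valued martingale; denote its increments by $\Delta_j$. Substituting $z=M_{j-1}$ in each minimum, and $y_j=-\Delta_j$ in $W_k$, gives
\[
W_0-\varepsilon\le\EE\Big[\sum_j\alpha_j\langle g_j,M_{j-1}-u\rangle+\sum_j\langle e_j,\Delta_j\rangle+\lambda Q(\Delta)\Big].
\]
By conditioning, $\EE\langle g_j,M_{j-1}-u\rangle=-\EE\langle g_j,\Delta_j\rangle$ and $\EE\langle g_{j-1},\Delta_j\rangle=0$. The two sums therefore cancel in expectation, which proves the bound on $W_0$.

Next fix a history $g_{1:j-1}$. For each $g\in\mathcal G$, consider the closed set of $z\in\X$ such that
\begin{equation}\label{eq:dp}
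\alpha_j\langle g,z\rangle+W_j(g_{1:j-1},g)\le W_{j-1}(g_{1:j-1}).
\end{equation}
By the minimax theorem, any finitely many of these sets have a common point. By compactness all of them do, and we take $z_j$ to be such a point.

Summing~\eqref{eq:dp} along the actual run gives $\sum_j\alpha_j\langle g_j,z_j\rangle+W_k\le\lambda\Gamma(\X)$. For the maximizing $y$ in $W_k$, this reads
\[
\Reg_k-\sum_j\langle e_j,y_j\rangle+\lambda Q(y)\le\lambda\Gamma(\X).
\]
Proposition~\ref{prop:key} and $A_k\ge k^3/3$ complete the proof. \qed

\subsection{Proof of Corollary~\ref{cor:umd}}\label{app:umd}
For (i), let $h$ be the given function. Then $\frac12\EE\|\Delta_j\|^2\le\EE h(M_j)-\EE h(M_{j-1})$, and the first bound in~\eqref{eq:Qbasic} gives $\Gamma(\X)\le2\Omega$. For (ii), the second bound gives
\[
\EE Q(\Delta)\le\beta^2\,\EE\|M_k-M_0\|^2\le4\beta^2R^2.
\]

For (iii) we again bound $\EE\|\sum_j\epsilon_j\Delta_j\|^2$. A symmetric norm is the restriction of a unitarily invariant norm to diagonal matrices, so it is enough to treat matrices. For $1<p<\infty$, the UMD constant of the Schatten $p$-norm is at most $C_0\max\{p,q\}^{c_0}$~\cite{Randri,HNVW}. Taking $\max\{p,q\}=2+\log d$ shows that the trace norm and the spectral norm both have UMD constant at most $\beta_d=C_0\log^{c_0}(2d)$.

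Let $\varphi(r)$ be the norm of a matrix with $r$ singular values equal to one and the rest zero. The singular values of any matrix $Y$ are weakly majorized by $r$ copies of $\max\{\|Y\|_\infty,\|Y\|_1/r\}$. Ky Fan's dominance theorem~\cite{Bhatia} therefore gives
\begin{equation}\label{eq:fan}
\|Y\|\le\varphi(r)\big(\|Y\|_\infty+\|Y\|_1/r\big).
\end{equation}
For each power of two $r\le d$, let $M^{(r)}$ be the part of the singular value decomposition of $M_k$ with indices in $[r,2r)$. The $r$-th singular value of $M_k$ is at most $R/\varphi(r)$. Hence $\|M^{(r)}\|_\infty$ and $\|M^{(r)}\|_1/r$ are both at most $R/\varphi(r)$.

Let $\Delta_j^{(r)}$ be the increments of the conditional expectations of $M^{(r)}$. By~\eqref{eq:fan} and the two UMD bounds,
\[
\Big(\EE\Big\|\sum_j\epsilon_j\Delta_j^{(r)}\Big\|^2\Big)^{1/2}\le4\beta_dR.
\]
Since $\Delta_j=\sum_r\Delta_j^{(r)}$, we conclude that $\Gamma(\X)\le16\beta_d^2R^2(1+\log_2d)^2$. \qed

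\section{Lower Bounds}\label{app:lower}
Let $n=k+1$. Write $x^1,\dots,x^k$ for the queries and $x^n=\hat x$. Taking the diagonal of a matrix is a contraction from the Schatten $p$-norm to $\ell_p$, and it maps the ball onto the ball. Composing with this map, it suffices to prove Theorem~\ref{thm:lower} for vectors.

\paragraph{The quadratic chain.}
After seeing $x^j$, the adversary chooses a linear functional $u_j$ that vanishes at $x^1,\dots,x^j$. For constants $c>0$ and $u_0$, let
\begin{equation}\label{eq:chain}
f(x)=c\sum_{j=1}^n\big(u_j(x)-u_{j-1}(x)\big)^2.
\end{equation}
At $x^j$ we have $u_m=0$ for all $m\ge j$. The value and gradient there depend only on $u_1,\dots,u_j$, so the adversary can answer consistently. Since $u_n(\hat x)=0$, the Cauchy--Schwarz inequality gives $f(\hat x)\ge cu_0^2/n$. The Hessian of $f$ is the quadratic form $2cP$, where
\[
P=u_1^2+\sum_{j=2}^n(u_j-u_{j-1})^2\le4\sum_{j=1}^nu_j^2.
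\]

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
Take $n$ disjoint blocks of $n+1$ coordinates. Choose $u_j$ supported on the $j$-th block, with $\ell_q$ norm one. This is possible because there are at most $n$ linear constraints. Then $P(x)\le4n^{1-2/p}\|x\|_p^2$, so the choice $c=L/(8n^{1-2/p})$ gives $f\in\F(L,0)$.

Set $u_0=Rn^{-1/p}$. In each block take a unit vector on which $u_j$ equals one. Multiplying the sum of these vectors by $u_0$ gives a point of $\X$ at which $f=0$. The error is therefore at least $cu_0^2/n=LR^2/(8n^2)\ge LR^2/(32k^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
Let $\psi$ be the $C^3$ function with $\psi=0$ on $(-\infty,0]$ and $\psi''(s)=\frac12s^2e^{-s}$ for $s>0$. For $s>0$ we have $1-\psi'(s)=(1+s+s^2/2)e^{-s}$. It follows that, everywhere,
\begin{equation}\label{eq:psi}
0\le\psi'\le1,\qquad s-3\le\psi(s)\le\max\{s,0\},\qquad\psi''\le1-\psi',\qquad|\psi'''|\le1-\psi'.
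\end{equation}
On $\R^n$ define
\[
F_n(v)=v_n,\qquad F_j(v)=v_j+\psi\big(F_{j+1}(v)-v_j-1\big)\quad(j<n).
\]
Each $F_j$ is convex, because $\psi$ is convex and nondecreasing. By~\eqref{eq:psi},
\begin{equation}\label{eq:F}
\max\{v_j,\ F_{j+1}(v)-4\}\le F_j(v)\le\max_{m\ge j}v_m.
\end{equation}

We claim that the first three derivatives of $F_j$, as multilinear forms on $\ell_\infty$, have norms at most $1$, $4$ and $32$. This is clear for $j=n$. Assume it for $j+1$, and let $\theta$ be the value of $\psi'$ in the definition of $F_j$. The argument of $\psi$ has a derivative of norm at most $2$. The chain rule and~\eqref{eq:psi} give
\begin{align*}
\|DF_j\|&\le(1-\theta)+\theta=1,\\
\|D^2F_j\|&\le4\theta+2^2(1-\theta)=4,\\
\|D^3F_j\|&\le32\theta+(3\cdot2\cdot4+2^3)(1-\theta)=32.
\end{align*}

After seeing $x^j$, the adversary picks a previously unused coordinate on which $x^j$ has the largest absolute value. It lets $u_j$ be that coordinate, signed so that $u_j(x^j)\ge0$. With $\rho=R/(8n)$ and $u=(u_1,\dots,u_n)$, set
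\[
f(x)=\frac{\rho^2\omega(\rho)}{32}\,F_1\big(u(x)/\rho\big).
\]
The Hessian of $f$ has norm at most $\omega(\rho)/8\le L$. At two points a distance $r$ apart, the Hessians differ by at most $\omega(\rho)\min\{1,r/\rho\}\le\omega(r)$. Thus $f\in\F(L,\omega)$.

At $x^j$ we have $u_m\le u_j$ for all $m>j$. For $j<n$, \eqref{eq:F} shows that the argument of $\psi$ in $F_j$ is at most $-1$ there. Hence $F_j=u_j/\rho$ near $x^j$, and $f$ is determined near $x^j$ by $u_1,\dots,u_j$. The adversary can therefore answer any local oracle consistently.

By~\eqref{eq:F}, $F_1\ge-4n$ at $\hat x$. At a point of the cube with all $u_j=-R$, we have $F_1\le-8n$. The error is thus at least
\[
\frac{n\rho^2\omega(\rho)}8=\frac{R^2\omega(\rho)}{512\,n}\ge2^{-14}\,\frac{R^2\omega(R/k)}k,
\]
where we used $n\le2k$ and $\omega(\rho)\ge\omega(R/k)/16$. \qed

\subsection{Proof of Proposition~\ref{prop:bad}}
Take a rooted tree of depth $n$ in which every internal node has $K=2^{10}n^5$ children. Assign to the nonroot nodes Euclidean unit vectors $w_v$ whose pairwise inner products are at most $1/K$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in dimension $O(K^2n\log K)\le C_0k^{12}$. Any set of at most $K$ of these vectors has a Gram matrix of norm at most $2$.

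Let $\bar w_v$ be the sum of the vectors on the path from the root to $v$, so that $\|\bar w_v\|_2\le n$. The unit ball $\X$ is the convex hull of the Euclidean unit ball and all the points $\pm\bar w_v$.

The adversary descends the tree from its root $v_0$. After seeing $x^j$, let $\Pi_j$ be the orthogonal projection onto the span of $x^1,\dots,x^j$. The sum of $\|\Pi_jw_v\|_2^2$ over the children $v$ of $v_{j-1}$ is at most $2n$. Some child $v_j$ therefore satisfies
\[
\|\Pi_jw_{v_j}\|_2\le\sqrt{2n/K}\le\frac1{20n^2}.
\]
Set $u_j(x)=\langle w_{v_j}-\Pi_jw_{v_j},x\rangle$, and use~\eqref{eq:chain} with $u_0=1$ and $c=L/32$. For every node $v$,
\begin{equation}\label{eq:path}
\big|u_j(\bar w_v)-\mathbf 1\{v_j\text{ is on the path to }v\}\big|\le\frac nK+\frac1{20n}\le\frac1{16n}.
\end{equation}
As $j$ varies, the indicators form a sequence of ones followed by zeros. Hence $P(\bar w_v)^{1/2}\le\sqrt2+1/8$. On the Euclidean unit ball, $(\sum_ju_j^2)^{1/2}\le\sqrt2+1/20$, so $P\le16$ there. By convexity $P\le16$ on $\X$, and $f\in\F(L,0)$.

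Finally, \eqref{eq:path} gives $f(\bar w_{v_n})\le c/(64n)$, whereas $f(\hat x)\ge c/n$. The error is at least $c/(2n)\ge L/(128k)$. \qed

\end{document}
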